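# A short proof of the optimal design for particle filters with auxiliary Markov transition. Application to crossover and to Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuillery and Le Gland have found the auxiliary weights and the auxiliary Markov transition that jointly minimize the variance of the particle estimate of a normalizing constant. This work derives their result from one exact identity, obtained by completing a square in the root-mean-square importance weight. There is no nested minimization and no allocation lemma. The identity gives the minimum, all the optimal designs, and the excess variance of every other design.

Transition matrices, transition kernels and crossover are covered together, without assuming that minimizers are unique. The two Gaussian special cases are then treated without differentiation. For a linear Gaussian system with invertible dynamics, the optimal proposal is centered at the Kalman update.

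**Keywords:** particle filtering, auxiliary Markov transition, crossover, optimal design, importance sampling

## 1 Introduction

Take a hidden Markov chain on a state space $E$, with transition kernel $Q_k(x,dx')$, and let $g_k\geq 0$ be the likelihood of the $k$-th observation. Only one time step is studied, so the index $k$ is omitted. Starting from positions $(\xi^1,\cdots,\xi^N)$ and normalized weights $(w^1,\cdots,w^N)$, a particle filter has to approximate

$$\mu(dx')\propto g(x')\,\eta(dx')\qquad\text{with}\qquad \eta(dx')=\sum_{a=1}^N w^a\,Q(\xi^a,dx')\ ,$$

together with the normalizing constant $\langle\eta,g\rangle$, assumed positive and finite.

The auxiliary particle filter of Pitt and Shephard [10] draws the ancestor $a$ from a freely chosen probability vector $\lambda$. Cuillery and Le Gland [2] add a second choice: the new particle is propagated from a point $z$ drawn from a distribution $\kappa^a$, in place of $\xi^a$. Their main result identifies the pair $(\lambda,\kappa)$ for which the estimate of $\langle\eta,g\rangle$ has the smallest variance. It is stated for kernels in [2, Proposition 4.3], and for three smaller classes in [2, Propositions 2.4, 3.3 and 5.5].

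The proof in [2] expands the second moment, minimizes it over $\kappa$, and substitutes the minimizer. What remains is an allocation problem $\min_\lambda\sum_a x_a^2/\lambda^a$, solved in a separate lemma by a Lagrange multiplier and a second substitution. For a fixed proposal kernel, square-root rules of this kind appear in Douc et al. [3, Section 4], Cornebise et al. [1] and Gerber et al. [5]. The allocation lemma also follows from the Cauchy–Schwarz or the Jensen inequality, see Fearnhead et al. [4, Appendix B]. This shortens the lemma, but keeps the two successive minimizations.

The aim of this work is to dispense with this scheme. Replace the importance weight by its root mean square $r$ given $(a,z)$. Then

- the second moment is unchanged,
- the mean of $r$ does not involve $\lambda$ and is linear in $\kappa$,
- the design of [2] makes this mean smallest and makes $r$ constant, so it is optimal.

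The last step is the classical zero-variance argument of importance sampling, see Kahn and Marshall [8]. The simplification consists in applying it to $r$ on the augmented space, before anything has been optimized.

Section 2 fixes the notation, and Section 3 contains the main result with its whole proof. Section 4 reads off the four versions found in [2]. Sections 5 and 6, which the main proof does not use, deal with the existence, uniqueness and explicit form of the minimizers in the two Gaussian cases.

## 2 Basics on auxiliary Markov transitions

Let $Q(x,dx')=q(x,x')\,dx'$, with $q$ jointly measurable. For each $a$, fix a non-empty measurable set $C_a\subset E$ of permitted starting points. As importance sampling requires, assume that $q(z,x')>0$ whenever $z\in C_a$ and $g(x')\,q(\xi^a,x')>0$. Let $J$ be the set of indices that contribute to the target, i.e. for which the measure $w^a\,g(x')\,Q(\xi^a,dx')$ is not zero.

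**Definition 2.1** A *design* consists of a probability vector $\lambda=(\lambda^1,\cdots,\lambda^N)$ with $\lambda^a>0$ for $a\in J$, and of probability distributions $\kappa^a$ on $C_a$, for $a=1,\cdots,N$.

A design defines a sampling distribution and a weight on $\{1,\cdots,N\}\times E\times E$, namely

$$\eta_{\rm aux}^a(dz,dx')=\lambda^a\,\kappa^a(dz)\,Q(z,dx')\qquad\text{and}\qquad g_{\rm aux}^a(z,x')=\frac{w^a}{\lambda^a}\;g(x')\,\frac{q(\xi^a,x')}{q(z,x')}\ .$$

The denominators are positive $\eta_{\rm aux}$-almost surely. They cancel upon integration, so that $\langle\eta_{\rm aux},g_{\rm aux}\rangle=\langle\eta,g\rangle$. The average weight of $N$ independent draws is therefore an unbiased estimate of $\langle\eta,g\rangle$, with variance

$$\frac1N\,\big[\,\langle\eta_{\rm aux},g_{\rm aux}^2\rangle-\langle\eta,g\rangle^2\,\big]\ .$$

A design is called *optimal* if it minimizes $\langle\eta_{\rm aux},g_{\rm aux}^2\rangle$.

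## 3 Optimal design

Set

$$u_a(z)=\Big\{\int_E\Big|g(x')\,\frac{q(\xi^a,x')}{q(z,x')}\Big|^2\,Q(z,dx')\Big\}^{1/2}\qquad\text{and}\qquad r^a(z)=\frac{w^a\,u_a(z)}{\lambda^a}\ , \tag{1}$$

the latter when $\lambda^a>0$. Infinite values are allowed, with $0\cdot\infty=0$. On $C_a$, the product $w^a\,u_a$ is positive if $a\in J$ and is zero otherwise.

**Proposition 3.1** *Suppose that for each $a\in J$ the function $u_a$ attains a finite minimum $u_a^\bullet$ on $C_a$, and let*

$$S=\sum_{a\in J}w^a\,u_a^\bullet\ .$$

*Then every design satisfies*

$$\langle\eta_{\rm aux},g_{\rm aux}^2\rangle=S^2+\langle\eta_{\rm aux},(r-S)^2\rangle+2\,S\sum_{a\in J}w^a\,\langle\kappa^a,u_a-u_a^\bullet\rangle\ . \tag{2}$$

*The minimum over all designs is $S^2$. A design is optimal if and only if, for each $a\in J$, the distribution $\kappa^a$ is carried by the minimizers of $u_a$ on $C_a$ and*

$$\lambda^a=w^a\,u_a^\bullet/S\ .$$

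PROOF. Integrating out $x'$ gives the first identity below, and cancelling $\lambda^a$ gives the second:

$$\langle\eta_{\rm aux},g_{\rm aux}^2\rangle=\langle\eta_{\rm aux},r^2\rangle\qquad\text{and}\qquad\langle\eta_{\rm aux},r\rangle=\sum_{a\in J}w^a\,\langle\kappa^a,u_a\rangle=S+\sum_{a\in J}w^a\,\langle\kappa^a,u_a-u_a^\bullet\rangle\ .$$

Hence (2) follows by integrating $r^2+S^2=(r-S)^2+2\,S\,r$, in which every term is nonnegative.

The last two terms of (2) are nonnegative. The last one vanishes exactly when $u_a=u_a^\bullet$ holds $\kappa^a$-almost surely for each $a\in J$. The other one then vanishes exactly when $w^a\,u_a^\bullet/\lambda^a=S$ for each $a\in J$. These values of $\lambda^a$ are positive and sum to one, so they do define a design, with no mass outside $J$. □

**Remark 3.2** Finiteness of the minima only excludes an empty problem. If $u_a^\bullet=\infty$ for some $a\in J$, then $r$ is infinite with positive probability, and every design has infinite variance.

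**Remark 3.3** Identity (2) also gives the cost of a design that is not optimal. For instance, if $\kappa$ is optimal and all the $\lambda^a$ are positive, then the excess over $S^2$ is $S^2\sum_a(\lambda^a_{\rm opt}-\lambda^a)^2/\lambda^a$, where $\lambda_{\rm opt}$ is the optimal probability vector.

## 4 Application to transition kernels, transition matrices and crossover

The four optimal designs of [2] correspond to four choices of the sets $C_a$.

- *Transition kernel* [2, Proposition 4.3]. Take $C_a=E$. If $u_a$ has a single minimizer, then the only distribution carried by the minimizers is the Dirac mass at that point.

- *Crossover* [2, Proposition 5.5]. Let $E=E_1\times\cdots\times E_T$, with one factor per target. Take for $C_a$ the set of shuffled particles $\xi^c=(\xi_1^{c_1},\cdots,\xi_T^{c_T})$, where $c\in\{1,\cdots,N\}^T$. The proposal and the weight depend on $c$ only through $\xi^c$, so a transition matrix $\pi$ has the same second moment as the kernel $\kappa^a=\sum_c\pi^{a,c}\,\delta_{\xi^c}$. For $a\in J$, the optimal rows are thus those carried by the multi-indices that minimize $u_a(\xi^c)$.

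- *Transition matrix* [2, Proposition 3.3]. This is the previous case with $T=1$, i.e. $C_a=\{\xi^1,\cdots,\xi^N\}$.

- *Auxiliary particle filter* [2, Proposition 2.4]. Take $C_a=\{\xi^a\}$. The ratio of densities is then replaced by 1 throughout, and $Q$ need not have a density.

**Remark 4.1** These sets decrease along the list, so the minimum $S^2$ can only increase along it. The ordinary particle filter is the design $\lambda=w$ in the last class, so its variance is at least as large as all four minimum variances.

## 5 Special case: linear Gaussian transitions

Let $E=\mathbb R^d$, $C_a=E$ and $q(z,x')=\varphi(x'-F\,z)$, where $\varphi$ is the centered Gaussian density with invertible covariance matrix $\Sigma$. Write

$$\|x\|^2=x^*\,\Sigma^{-1}x\qquad\text{and}\qquad f_a(x)=g(F\,\xi^a+x)\,\varphi(x)\ .$$

The substitution $x'=F\,\xi^a+x$ in (1) gives $u_a(z)=v_a(F\,(\xi^a-z))$, where

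$$v_a^2(\theta)=\int_E\frac{f_a^2(x)}{\varphi(x+\theta)}\,dx=\sqrt{\det(2\pi\Sigma)}\int_E\exp\{\tfrac12\,\|x+\theta\|^2\}\,f_a^2(x)\,dx\ . \tag{3}$$

Up to a constant factor, $v_a$ is the reduced mapping of [2, Proposition 6.1], because $\tfrac12\|x+\theta\|^2-\|x\|^2=\|\theta\|^2-\tfrac12\|x-\theta\|^2$.

Its convexity is studied through Hessian matrices in [2, Proposition A.2] and in Jourdain and Lelong [7]. The proof below follows instead Lemaire and Pagès [9, Proposition 1], who use convexity of the integrand and the Fatou lemma. The usual Hölder argument for log-convexity supplies the constant.

**Proposition 5.1** *For $0<t<1$ and $\theta_t=(1-t)\,\theta_0+t\,\theta_1$,*

$$v_a(\theta_t)\leq\exp\{-\tfrac14\,t\,(1-t)\,\|\theta_1-\theta_0\|^2\}\;v_a(\theta_0)^{1-t}\,v_a(\theta_1)^t\ . \tag{4}$$

*If $v_a$ is finite at some point of ${\rm range}(F)$, then it has exactly one minimizer $\theta_a^\bullet$ on ${\rm range}(F)$.*

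PROOF. Insert

$$\|x+\theta_t\|^2=(1-t)\,\|x+\theta_0\|^2+t\,\|x+\theta_1\|^2-t\,(1-t)\,\|\theta_1-\theta_0\|^2$$

in (3), apply the Hölder inequality and take square roots. This gives (4).

Since $\langle\eta,g\rangle>0$, the measure $f_a^2(x)\,dx$ is not zero. For each $x$, the exponential in (3) is positive, is continuous in $\theta$, and tends to infinity with $\|\theta\|$. So $v_a$ is positive, and by the Fatou lemma it is lower semicontinuous and tends to infinity with $\|\theta\|$. It therefore attains a finite positive minimum on the closed set ${\rm range}(F)$. By (4), the midpoint of two distinct minimizers would give a smaller value. □

**Remark 5.2** Inequality (4) is the derivative-free form of the bound $(\log v_a)''\geq\frac12\,\Sigma^{-1}$ of [2]. The finiteness condition holds when $g$ is bounded, since $v_a(0)\leq\sup g$. The minimizers of $u_a$ are the solutions of $F\,z=F\,\xi^a-\theta_a^\bullet$. There is only one if $F$ is invertible, and Proposition 3.1 applies in either case.

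## 6 Special case: linear Gaussian transitions and observations

Assume in addition that

$$g(x')=\exp\{-\tfrac12\,(Y-H\,x')^*\,R^{-1}\,(Y-H\,x')\}\ ,$$

with $R$ positive definite. Introduce the usual Kalman quantities

$$I_a=Y-H\,F\,\xi^a\ ,\quad\Gamma=H\,\Sigma\,H^*+R\ ,\quad K=\Sigma\,H^*\,\Gamma^{-1}\ ,\quad P^{-1}=\Sigma^{-1}+H^*R^{-1}H\ ,$$

and the predictive likelihood $\ell_a=\exp\{-\frac12\,I_a^*\,\Gamma^{-1}I_a\}$. In the next statement and its proof, $\propto$ hides positive factors that depend neither on $a$ nor on the variables $x$ and $\theta$. The result is [2, Proposition 7.1] in completed-square form. It amounts to the known formula for the Rényi divergence of order two between Gaussian distributions, see Gil [6].

**Proposition 6.1** *With the positive definite matrices $B=\Sigma^{-1}+2\,H^*R^{-1}H$ and $A=\frac12\,\Sigma^{-1}+\frac12\,(\Sigma\,B\,\Sigma)^{-1}$,*

$$v_a(\theta)\propto\ell_a\,\exp\{\tfrac12\,(\theta+K\,I_a)^*\,A\,(\theta+K\,I_a)\}\ .$$

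PROOF. Put $y=x-K\,I_a$ and $\delta=\theta+K\,I_a$. Lemma A.1 gives $f_a(x)\propto\ell_a\exp\{-\frac12\,y^*P^{-1}y\}$. Since $x+\theta=y+\delta$ and $2\,P^{-1}-\Sigma^{-1}=B$, formula (3) becomes

$$v_a^2(\theta)\propto\ell_a^2\,\exp\{\tfrac12\,\|\delta\|^2\}\int_E\exp\{-\tfrac12\,y^*B\,y+y^*\,\Sigma^{-1}\delta\}\,dy\propto\ell_a^2\,\exp\{\delta^*A\,\delta\}\ .\qquad\Box$$

Thus $\theta_a^\bullet$ is the projection of $-K\,I_a$ on ${\rm range}(F)$, for the scalar product defined by $A$. If $F$ is invertible, then $\theta_a^\bullet=-K\,I_a$, and in the optimal design

- the ancestor $a$ is drawn with probability proportional to $w^a\,\ell_a$, as in the fully adapted filter of [10],
- the new particle is Gaussian with covariance matrix $\Sigma$, and its mean is the Kalman update $F\,\xi^a+K\,I_a$.

## References

Where an arXiv identifier is given, section and statement numbers refer to that version.

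[1] Julien Cornebise, Éric Moulines, and Jimmy Olsson. Adaptive methods for sequential importance sampling with application to state space models. arXiv:0803.0054, 2008.

[2] Audrey Cuillery and François Le Gland. Particle filters with auxiliary Markov transition. Application to crossover and to multitarget tracking. Preprint hal-03467603.

[3] Randal Douc, Éric Moulines, and Jimmy Olsson. On the auxiliary particle filter. arXiv:0709.3448, 2007.

[4] Paul Fearnhead, Omiros Papaspiliopoulos, and Gareth O. Roberts. Particle filters for partially observed diffusions. arXiv:0710.4245, 2007.

[5] Mathieu Gerber, Nicolas Chopin, and Nick Whiteley. Negative association, ordering and convergence of resampling methods. arXiv:1707.01845, 2017.

[6] Manuel Gil. *On Rényi divergence measures for continuous alphabet sources*. Master's thesis, Queen's University, Kingston, 2011.

[7] Benjamin Jourdain and Jérôme Lelong. Robust adaptive importance sampling for normal random vectors. *The Annals of Applied Probability*, 19(5):1687–1718, 2009.

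[8] Herman Kahn and Andrew W. Marshall. Methods of reducing sample size in Monte Carlo computations. *Journal of the Operations Research Society of America*, 1(5):263–278, 1953.

[9] Vincent Lemaire and Gilles Pagès. Unconstrained recursive importance sampling. arXiv:0807.0762, 2008.

[10] Michael K. Pitt and Neil Shephard. Filtering via simulation: auxiliary particle filters. *Journal of the American Statistical Association*, 94(446):590–599, 1999.

## A A Gaussian identity

Section 6 uses the classical correction step of the Kalman filter, in the following form.

**Lemma A.1** *With $\Gamma$, $K$ and $P$ as in Section 6, and for all vectors $x$ and $e$,*

$$(e-H\,x)^*R^{-1}(e-H\,x)+x^*\,\Sigma^{-1}x=(x-K\,e)^*P^{-1}(x-K\,e)+e^*\,\Gamma^{-1}e\ .$$

PROOF. The terms quadratic in $x$ agree by the definition of $P$. The cross terms agree because

$$P^{-1}K=H^*R^{-1}\,(R+H\,\Sigma\,H^*)\,\Gamma^{-1}=H^*R^{-1}\ .$$

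The terms quadratic in $e$ agree because

$$K^*P^{-1}K=\Gamma^{-1}H\,\Sigma\,H^*R^{-1}=\Gamma^{-1}\,(\Gamma-R)\,R^{-1}=R^{-1}-\Gamma^{-1}\ .\qquad\Box$$
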